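# Stable and fair benefit allocation in mixed-energy truck platooning: A payoff-cap approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives short proofs of the three theorems of Bai, Ru, Johansson, Mårtensson, and Malikopoulos on sharing the benefit of a single truck platoon. In their model, the leader saves nothing, and an electric follower saves less than a fuel-powered one. We first show that an efficient allocation is core-stable if no truck is paid more than it would save as a follower. The converse holds unless there is exactly one electric truck. The stability of their leader-follower scheme then reduces to one inequality for the leader. For platoons with at least two electric trucks and at least one fuel-powered truck, the same caps decide whether the Shapley value lies in the core. When it does not, they identify the stable member of the scheme with the least mean relative deviation from the Shapley value, and show that this deviation is below $1$. The proofs are self-contained and need no classification of coalitions, combinatorial sums, or differentiation.

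*Key words:* Mixed-energy truck platoon; core stability; Shapley value; 1-convex game.

## 1 Introduction

Trucks that drive closely behind one another use less energy, but most of the saving goes to the followers. When the trucks belong to different carriers, some of it must be passed to the leader. Electrification adds a second imbalance, since a fuel-powered truck (FPT) and an electric truck (ET) save different amounts of money by following. A sharing rule should be *stable*, so that no group gains by leaving, and *fair*, so that payoffs reflect contributions.

Several studies have treated this problem with cooperative games. For instance, Sun and Yin (2019) designed a stable redistribution of platooning savings, and Chen et al. (2023) examined efficiency and stability in cost allocation among carriers. More recently, Bai et al. (2025a) introduced the mixed-energy game considered here and proved three theorems about it. The first gives a one-parameter family of core allocations. The second gives a condition for the Shapley value to lie in the core. The third selects the fairest stable member of the family when that condition fails. A sequel (Bai et al., 2025b) deals with fleets that exceed the platoon-size limit.

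The only earlier proofs of these theorems that we know are the original ones. They establish superadditivity by cases, and then check coalitions according to their composition and whether they contain the leader. They obtain the Shapley value from a sum of factorials and a binomial identity, and test its stability in a second case analysis. Finally, they expand and differentiate the deviation from the Shapley value.

In this paper, we replace the coalition constraints by one upper bound per truck. This device comes from the 1-convex games of Driessen (1985); see Dehez (2021) for a review, and Dehez and Tellone (2008) and Driessen et al. (2011) for applications to data sharing and insurance. Our contribution is to recognize this structure in the platoon game and to derive all three theorems from it. We prove the needed bounds directly (Lemma 1) and assume no result from the works above. The theorems keep their original numbers:

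- We prove that the leader-follower scheme is core-stable on the full original parameter range, for every fleet composition. The range cannot be extended upward unless there is exactly one ET (Theorem 1).
- We derive the Shapley value from efficiency (Proposition 1). With at least two ETs and at least one FPT, its stability condition can be read off the formula (Theorem 2).
- For such fleets with an unstable Shapley value, we find the optimal parameter of the scheme and bound the deviation by $1$. The bound holds for each truck, as well as on average (Theorem 3).

Section 2 sets up the game. Sections 3, 4, and 5 prove the three theorems in turn. Section 6 gives numerical examples, and Section 7 concludes.

*Notation:* For a vector $z\in\mathbb R^N$ and a set $\mathcal S$ of indices, $z(\mathcal S):=\sum_{i\in\mathcal S}z_i$. The size of $\mathcal S$ is $|\mathcal S|$.

## 2 Problem formulation

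### 2.1 Mixed-energy truck platooning

We use the model of Bai et al. (2025a). A set $\mathcal N=\{1,\dots,N\}$ of $N\ge2$ trucks travels between two hubs and is small enough to form one platoon. It is partitioned into a set $\mathcal N_e$ of $N_e$ ETs and a set $\mathcal N_f$ of $N_f$ FPTs. A leader saves nothing. As a follower, truck $i$ saves $\epsilon_i$, which equals $\epsilon_e$ for an ET and $\epsilon_f$ for an FPT, where $0<\epsilon_e<\epsilon_f$.

### 2.2 Coalitional game formulation

A coalition loses the saving of its leader, so it is best led by a member with the smallest saving.

**Definition 1 (Platoon game).** The game $G=(\mathcal N,v)$ is given by $v(\emptyset)=0$ and
$$
v(\mathcal S)=\epsilon(\mathcal S)-\min_{i\in\mathcal S}\epsilon_i,\qquad \emptyset\ne\mathcal S\subseteq\mathcal N. \tag{1}
$$

The minimum is $\epsilon_e$ if $\mathcal S$ contains an ET and $\epsilon_f$ otherwise. Thus (1) is the characteristic function of Bai et al. (2025a, Eq. (2)). We fix a truck $L$ with the smallest saving in $\mathcal N$ as the leader of the whole platoon, and write
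$$
V:=v(\mathcal N)=\epsilon(\mathcal N)-\epsilon_L=\sum_{i\ne L}\epsilon_i>0. \tag{2}
$$

**Definition 2 (Core).** An allocation $x\in\mathbb R^N$ is *efficient* if $x(\mathcal N)=V$. It belongs to $\mathrm{Core}(G)$, or is *core-stable*, if in addition $x(\mathcal S)\ge v(\mathcal S)$ for all $\mathcal S\subseteq\mathcal N$.

## 3 Stable payoff allocation

This section describes the core by caps on individual payoffs and applies them to the leader-follower scheme.

### 3.1 Payoff caps in game $G$

**Lemma 1.** *Let $x$ be efficient. If*
$$
x_i\le\epsilon_i\quad\text{for all } i\in\mathcal N, \tag{3}
$$
*then $x\in\mathrm{Core}(G)$. If $N_e\ne1$, the converse also holds.*

**Proof.** A coalition receives whatever the other trucks do not. Hence, for nonempty $\mathcal S$, (3) gives
$$
x(\mathcal S)=V-x(\mathcal N\setminus\mathcal S)\ge V-\epsilon(\mathcal N\setminus\mathcal S)=\epsilon(\mathcal S)-\epsilon_L\ge v(\mathcal S).
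$$
If $N_e\neq1$, at least two trucks have the smallest saving, so $v(\mathcal N\setminus\{i\})=V-\epsilon_i$ for every $i$. The core constraint for $\mathcal N\setminus\{i\}$ then reads $V-x_i\ge V-\epsilon_i$, which is (3). $\square$

**Remark 1.** Put $b_i=v(\mathcal N)-v(\mathcal N\setminus\{i\})$. A game is called 1-convex if $0\le b(\mathcal N)-v(\mathcal N)\le b(\mathcal S)-v(\mathcal S)$ for all nonempty $\mathcal S$. For $N_e\ne1$, we have $b_i=\epsilon_i$, and (1) shows that $G$ is 1-convex. Lemma 1 is then an instance of the description of the core in Driessen (1985).

### 3.2 Core-stable payoff allocation

In the scheme of Bai et al. (2025a), each follower passes a fraction $\xi>0$ of its saving to the leader:
$$
x^\xi_L:=\xi V,\qquad x^\xi_i:=(1-\xi)\epsilon_i\quad(i\ne L). \tag{4}
$$
Define
$$
\xi^*:=\frac{\epsilon_L}{V}=
\begin{cases}
\dfrac{\epsilon_e}{\epsilon_e(N_e-1)+\epsilon_fN_f},& N_e\ge1,\\[2ex]
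\dfrac1{N-1},&N_e=0.
\end{cases} \tag{5}
$$

**Theorem 1.** *If $0<\xi\le\xi^*$, then $x^\xi\in\mathrm{Core}(G)$. If $N_e\ne1$ and $\xi>\xi^*$, then $x^\xi\notin\mathrm{Core}(G)$.*

**Proof.** By (2), the payoffs sum to $\xi V+(1-\xi)V=V$. Every follower satisfies (3). The leader does so exactly when $\xi V\le\epsilon_L$, that is, when $\xi\le\xi^*$. Both claims follow from Lemma 1. $\square$

The first claim is the original Theorem 1. The second is an addition, which we use in Section 5.

**Remark 2.** The two proofs above apply unchanged to arbitrary positive savings $\epsilon_1,\dots,\epsilon_N$. The condition $N_e\ne1$ is then read as "at least two trucks have the smallest saving."

**Remark 3.** If $N_e=1$, then $v(\mathcal S)=(|\mathcal S|-1)\epsilon_f$ for all nonempty $\mathcal S$. Both $v$ and $x^\xi$ coincide with those of a fleet of $N$ FPTs. By Theorem 1 for that fleet, a parameter $\xi>0$ is stable exactly when $\xi\le1/(N-1)$.

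## 4 Stable and fair benefit allocation

We next compute the Shapley value in a form that can be compared directly with the caps.

### 4.1 Shapley value-based allocation

**Definition 3 (Shapley, 1953).** Order the trucks uniformly at random, and let $\mathcal P_i$ be the set of trucks that precede $i$. The *Shapley value* $\phi$ is given by
$$
\phi_i=\mathbb E\big[v(\mathcal P_i\cup\{i\})-v(\mathcal P_i)\big].
$$

In every order the increments sum to $V$, so $\phi$ is efficient. By symmetry, all ETs receive a common payoff $\phi_e$, and all FPTs a common payoff $\phi_f$. Put
$$
\delta:=\frac{N_f}{N}\epsilon_f-\epsilon_e. \tag{6}
$$

**Proposition 1.** *For each truck type present in the fleet, the Shapley payoff is*
$$
\phi_f=\Big(1-\frac1N\Big)\epsilon_f,\qquad \phi_e=\epsilon_e+\frac{\delta}{N_e}. \tag{7}
$$

**Proof.** An FPT that joins a nonempty coalition leaves the minimum in (1) unchanged, so it adds $\epsilon_f$. It adds $0$ if it comes first, which has probability $1/N$. This gives $\phi_f$. If $N_e\ge1$, the ETs share the remainder equally, and this remainder is
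$$
V-N_f\Big(1-\frac1N\Big)\epsilon_f=(N_e-1)\epsilon_e+\frac{N_f}{N}\epsilon_f=N_e\epsilon_e+\delta. \qquad\square
$$

Formula (7) is equivalent to Proposition 1 of Bai et al. (2025a), who find $\phi_f$ in the same way. Efficiency makes their separate calculation of $\phi_e$ unnecessary.

### 4.2 Core stability of the Shapley value

**Theorem 2.** *Let $N_f\ge1$ and $N_e\ge2$. Then $\phi\in\mathrm{Core}(G)$ if and only if*
$$
\frac{\epsilon_e}{\epsilon_f}\ge\frac{N_f}{N}. \tag{8}
$$

**Proof.** By (7), we always have $\phi_f<\epsilon_f$. Also, $\phi_e\le\epsilon_e$ exactly when $\delta\le0$, which is (8). Apply Lemma 1. $\square$

The original Theorem 2 states the sufficiency of (8). Necessity can also be deduced from the coalition-wise criterion in Bai et al. (2025a, Lemma 2).

## 5 Trade-off between stability and fairness

When (8) fails, the Shapley value pays every ET more than its cap. Stability therefore requires a transfer from the ETs to the FPTs. Following Bai et al. (2025a), we measure the resulting unfairness by the mean relative deviation
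$$
\Delta_\phi(x):=\frac1N\sum_{i\in\mathcal N}\frac{|x_i-\phi_i|}{\phi_i}. \tag{9}
$$

**Theorem 3.** *Let $N_f\ge1$ and $N_e\ge2$, and suppose that (8) fails. Then:*

*(i) The allocation $x^{\xi^*}$ is core-stable, and $\xi^*$ is the unique minimizer of $\Delta_\phi(x^\xi)$ over all $0<\xi<1$ with $x^\xi\in\mathrm{Core}(G)$.*

*(ii) Every truck satisfies $|x_i^{\xi^*}-\phi_i|<\phi_i$. In particular, $\Delta_\phi(x^{\xi^*})<1$.*

**Proof.** Since $V>N_f\epsilon_f$ and $\delta>0$, we have
$$
\xi^*<\frac{\epsilon_e}{N_f\epsilon_f}<\frac1N.
$$
By Theorem 1, the feasible parameters are therefore exactly $0<\xi\le\xi^*$. For these, (4) and (7) give
$$
\begin{aligned}
0&<x_i^\xi\le\epsilon_e<\phi_e &&(i\in\mathcal N_e),\\
\phi_f&<x_i^\xi<\epsilon_f\le2\phi_f &&(i\in\mathcal N_f).
\end{aligned} \tag{10}
$$
Each payoff thus lies strictly between $0$ and $2\phi_i$, which proves (ii).

By (10), every FPT gains and every ET loses relative to $\phi$. The FPTs gain a total of
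$$
T(\xi):=N_f\epsilon_f\Big(\frac1N-\xi\Big).
$$
The ETs lose the same total, because $x^\xi$ and $\phi$ are both efficient. Hence
$$
\Delta_\phi(x^\xi)=\kappa\,T(\xi),\qquad \kappa:=\frac1N\Big(\frac1{\phi_e}+\frac1{\phi_f}\Big)>0. \tag{11}
$$
Since $T$ is strictly decreasing, (i) follows. $\square$

**Remark 4.** The signs of the deviations and the monotonicity on $(0,\xi^*]$ also appear in the original proof. That proof does not consider $\xi>\xi^*$, although the theorem minimizes over all stable $\xi\in(0,1)$. The second claim of Theorem 1 supplies this step.

All three theorems are now proved. The next two remarks describe the limits of Theorem 3, under the same assumptions.

**Remark 5.** No constant smaller than $1$ bounds $\Delta_\phi(x^{\xi^*})$ for all platoon sizes. Fix $N\ge3$, $N_f=1$, and $\epsilon_f$, and let $\epsilon_e\to0$. Then (8) eventually fails, $T(\xi^*)\to\epsilon_f/N$, and $\phi_e\to\epsilon_f/(N(N-1))$. By (11),
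$$
\Delta_\phi(x^{\xi^*})\ge\frac{T(\xi^*)}{N\phi_e}\longrightarrow1-\frac1N .
$$

**Remark 6.** Theorem 3 optimizes within the family (4). Over the whole core, the minimum of $\Delta_\phi$ is $\kappa\delta$. Indeed, by Lemma 1 and (7), any core allocation pays the ETs in total at least $\delta$ less than $\phi$ does. By efficiency, it pays the FPTs in total at least $\delta$ more, so its deviation is at least $\kappa\delta$. Now consider
$$
x^\circ_i=\epsilon_e\quad(i\in\mathcal N_e),\qquad x^\circ_i=\epsilon_f-\frac{\epsilon_e}{N_f}\quad(i\in\mathcal N_f).
$$
This allocation is efficient and satisfies (3), so it is core-stable. Each ET loses $\delta/N_e$ and each FPT gains $\delta/N_f$, so $\Delta_\phi(x^\circ)=\kappa\delta$. This is strictly less than $\Delta_\phi(x^{\xi^*})$, because $T(\xi^*)-\delta=\epsilon_e(1-N_f\epsilon_f/V)>0$.

## 6 Numerical examples

Two examples illustrate the caps. In both, $N_e=2$, $N_f=3$, and $\epsilon_f=10$.

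For $\epsilon_e=7$, formula (7) gives $\phi_e=6.5$ and $\phi_f=8$. Both payoffs are below their caps, so the Shapley value is stable.

For $\epsilon_e=2$, we have $V=32$, $\delta=4$, and $\xi^*=1/16$. Table 1 compares four allocations.

*Table 1. Allocations under the caps $\epsilon_e=2$ and $\epsilon_f=10$.*

| Allocation | ET leader | ET follower | Each FPT | Core-stable | $\Delta_\phi$ |
|---|---|---|---|---|---|
| $\phi$ | $4$ | $4$ | $8$ | no | $0$ |
| $x^{\xi}$, $\xi=1/8$ | $4$ | $7/4$ | $35/4$ | no | $54/320$ |
| $x^{\xi}$, $\xi=\xi^*$ | $2$ | $15/8$ | $75/8$ | yes | $99/320$ |
| $x^\circ$ | $2$ | $2$ | $28/3$ | yes | $96/320$ |

In the first two rows, the leader exceeds its cap. The other four trucks then receive $28$ in total, whereas they could earn $30$ without the leader. The second row also shows why the step in Remark 4 matters: a parameter above $\xi^*$ can give a smaller deviation, and only its instability excludes it.

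## 7 Conclusion

This paper derived the three theorems of Bai et al. (2025a) by comparing each truck's payoff with its saving as a follower. The leader's cap gives the stable parameter range. With at least two ETs and at least one FPT, the ETs' cap gives the stability condition for the Shapley value. When that condition fails, the deviation of a stable member of the scheme is proportional to one transfer between the two truck types. The argument assumes that all trucks fit in a single platoon. It would be useful to know whether similar caps simplify the size-limited setting of Bai et al. (2025b).
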